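\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\barE}{\overline{\mathbb{E}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mat}{\mathrm{mat}}
\renewcommand{\vec}{\mathrm{vec}}
\newcommand{\TOPUP}{\mathrm{TOPUP}}
\newcommand{\TIPUP}{\mathrm{TIPUP}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Error Bounds for\\[3pt] Tensor Time Series Factor Models}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}

\smallskip\noindent
Chen, Yang and Zhang gave finite sample error bounds for TOPUP and TIPUP, two estimators of the loading spaces in a tensor factor model with given ranks. We derive both of their theorems, with the original constants, from one elementary lemma. The lemma is proved with a Gaussian integral, a change of variables and Jensen's inequality. No comparison theorem for Gaussian processes, splitting of the sample or covering argument is needed. The noise is assumed to be sub-Gaussian and independent over time, given the factors; this includes the original Gaussian setting. The proof also removes a rank factor from the TOPUP bound.

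\section{Introduction}

Trade flows, traffic counts and brain images are often recorded as a sequence of multi-way arrays. Such a series may have far more coordinates than time points, and a factor model explains its dynamics by a few latent series. If the noise is white, it contributes nothing to the autocovariances at nonzero lags, and the loading spaces can be estimated from them. This approach was studied for vectors by \cite{LYB11} and for matrices by \cite{WLC19}.

\cite{CYZ}, hereafter CYZ, treated tensors of any order. Their estimators, TOPUP and TIPUP, use lagged outer and inner products respectively. The main results, Theorems 1 and 2 of the arXiv version, bound the expected spectral norm error of these products and of the estimated loading spaces. The two theorems are proved separately. Each proof divides the error into three terms. Two terms are bounded by the Sudakov--Fernique inequality. For the third, the time axis is cut into alternating blocks, and a lemma on products of independent Gaussian matrices is established by further uses of that inequality. The journal version relies on the same lemma, and we know of no other proof of the theorems as stated. \cite{HCYZ24} analyzed iterative versions of the estimators under the same Gaussian condition.

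Our purpose is to give one short proof of both theorems. The starting point is that the whole error matrix, with all its lags, is a martingale in reversed time. Each noise tensor enters linearly, with a coefficient that depends only on later noise. Lemma~\ref{lem} bounds the spectral norm of such a matrix by the spectral and Frobenius norms of its coefficients, which may be random. We apply it twice, first to the noise matrix that appears in the coefficients and then to the error. In this calculation the two estimators differ only in how an observation is reshaped.

Section 2 describes the origin of the tools and fixes notation. Sections 3 and 4 recall the model and the estimators. Section 5 states the theorems and compares the two proofs. Appendix A contains the complete proof.

\section{Preliminary: exponential inequalities and tensor notation}

The first step of Lemma~\ref{lem} integrates an exponential supermartingale against a Gaussian law. This is the method of mixtures \citep{RS70,PLS09,APS11}. Relaxing the result to a trace and a spectral norm is also known for vector martingales; see for example \cite{Janz26}. For matrix martingales, the mixture is usually followed by a union bound over a net of the sphere \citep{Tutorial23}.

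We average over the sphere instead, and bound the average from below by a change of measure. This is the PAC-Bayesian device, applied to norms of random matrices and tensors by \cite{CG17}, \cite{Zhi24} and \cite{AA25}, and to self-normalized vector martingales by \cite{Zie24}. For a Gaussian matrix times a fixed matrix, the lemma reduces to a case of the inequality of \cite{Chevet78}, with larger constants. None of these results is assumed below. Our contribution is the reduction of both theorems to one martingale bound, and a form of that bound with constants small enough to recover those of CYZ.

For a tensor $\cX\in\R^{d_1\times\cdots\times d_K}$, put $d=\prod_k d_k$ and $d_{-k}=d/d_k$. The $d_k\times d_{-k}$ matrix $\mat_k(\cX)$ has the mode-$k$ fibers as its columns, and $\vec(\cdot)$ stacks the mode-1 fibers. We write $\times_k$ for the mode-$k$ product, $\otimes$ for the tensor product and $\odot$ for the Kronecker product. The Euclidean, spectral and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm S}$ and $\|\cdot\|_{\rm F}$. For a real random variable, $\|w\|_{L^2}=(\E w^2)^{1/2}$.

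\section{The Tensor Factor Model}

The observations are
\[
\cX_t=\cM_t+\cE_t,\qquad \cM_t=\cF_t\times_1A_1\times_2\cdots\times_KA_K,\qquad t=1,\ldots,T.
\]
Here $\cF_t\in\R^{r_1\times\cdots\times r_K}$ is an arbitrary latent process, and $A_k$ is a fixed $d_k\times r_k$ matrix of rank $r_k$. Put $r=\prod_k r_k$. The target is the orthogonal projection $P_k$ onto the column space of $A_k$.

\section{Estimation procedures}

Fix a mode $k$ and a largest lag $h_0$.

\medskip\noindent
{\bf (i) TOPUP method:} Collect the order-4 tensors
\[
V_{k,h}=\sum_{t=h+1}^T\frac{\mat_k(\cX_{t-h})\otimes\mat_k(\cX_t)}{T-h},\qquad h=1,\ldots,h_0,
\]
in an order-5 tensor $\TOPUP_k$, so that $\mat_1(\TOPUP_k)=(\mat_1(V_{k,1}),\ldots,\mat_1(V_{k,h_0}))$. The estimator $\widehat P_k$ projects onto the span of $r_k$ leading left singular vectors of this matrix.

\medskip\noindent
{\bf (ii) TIPUP method:} The estimator $\widehat P_k^*$ is obtained in the same way from the matrix $\TIPUP_k=(V^*_{k,1},\ldots,V^*_{k,h_0})$, where
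\[
V^*_{k,h}=\sum_{t=h+1}^T\frac{\mat_k(\cX_{t-h})\,\mat_k^\top(\cX_t)}{T-h}.
\]

\section{Theoretical Results}

Let $\barE$ denote expectation given the factor process. We need one condition on the noise.

\medskip\noindent
{\bf Condition A$'$:} {\it Given the factor process, $\cE_1,\ldots,\cE_T$ are independent, and for some $\sigma>0$,}
\begin{equation}\label{subG}
\barE\exp\{u^\top\vec(\cE_t)\}\le\exp(\sigma^2\|u\|_2^2/2),\qquad u\in\R^d,\quad 1\le t\le T.
\end{equation}

Expansion at $u=0$ shows that $\cE_t$ is centered and that $\barE(u^\top\vec(\cE_t))^2\le\sigma^2\|u\|_2^2$. For centered Gaussian noise, this variance bound is equivalent to \eqref{subG}. Thus Condition A of CYZ is the Gaussian case of Condition A$'$. The entries of $\cE_t$ may be dependent, and their law may change with $t$.

For $h\ge0$, define $\Theta_{k,h}$ and $\Theta^*_{k,h}$ by the formulas for $V_{k,h}$ and $V^*_{k,h}$, with $\cM_t$ in place of $\cX_t$. Let $\|\Theta_{k,0}\|_{\rm op}$ be the spectral norm of the $d\times d$ matrix $T^{-1}\sum_t\vec(\cM_t)\vec(\cM_t)^\top$. The signal strengths $\lambda_k$ and $\lambda_k^*$ are given by
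\[
\lambda_k^2=h_0^{-1/2}\tau_k,\qquad (\lambda_k^*)^2=h_0^{-1/2}\tau_k^*,
\]
where $\tau_k$ and $\tau_k^*$ are the $r_k$-th singular values of $\barE[\mat_1(\TOPUP_k)]$ and $\barE[\TIPUP_k]$. A bound with zero signal strength in the denominator is read as $+\infty$.

\medskip\noindent
{\bf Error bounds for TOPUP:} The first theorem contains Theorem 1 of CYZ.

\begin{theorem}\label{th1}
Suppose Condition A$'$ holds and $1\le h\le h_0<T$. Put
\begin{align*}
\Delta_k&=\frac{\sigma(2Td)^{1/2}}{T-h_0}\Big\{\Big(\sqrt{d_k/d}+\sqrt{r/r_k}\Big)\|\Theta^*_{k,0}\|_{\rm S}^{1/2}
+\Big(\sqrt{d_k/d}+\sqrt{r/d_k}\Big)\|\Theta_{k,0}\|_{\rm op}^{1/2}\Big\},\\
\beta_k(h)&=\Delta_k+\frac{\sigma^2(1+d_{-k})\sqrt{2d_k}}{\sqrt{T-h}}+\frac{2\sigma^2\sqrt{d_kd}}{T-h}.
\end{align*}
Then $\barE[V_{k,h}]=\Theta_{k,h}$ and
\begin{align}
\barE\|\mat_1(V_{k,h})-\mat_1(\Theta_{k,h})\|_{\rm S}&\le\beta_k(h),\label{o1}\\
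\barE\big\|\mat_1(\TOPUP_k)-\barE[\mat_1(\TOPUP_k)]\big\|_{\rm S}&\le\sqrt{h_0}\,\beta_k(h_0),\label{o2}\\
\barE\|\widehat P_k-P_k\|_{\rm S}&\le2\lambda_k^{-2}\beta_k(h_0).\label{o3}
\end{align}
All three bounds remain true when $\sqrt{r/r_k}$ in $\Delta_k$ is replaced by $1$.
\end{theorem}

\noindent
{\bf Error bounds for TIPUP:} The second theorem contains Theorem 2 of CYZ.

\begin{theorem}\label{th2}
Suppose Condition A$'$ holds and $1\le h\le h_0<T$. Put
\[
\beta_k^*(h)=\frac{2\sigma(8Td_k)^{1/2}}{T-h}\|\Theta^*_{k,0}\|_{\rm S}^{1/2}+\frac{\sigma^2\sqrt{8d}}{\sqrt{T-h}}+\frac{2\sigma^2d_k}{T-h}.
\]
Then $\barE[V^*_{k,h}]=\Theta^*_{k,h}$ and
\begin{gather}
\barE\|V^*_{k,h}-\Theta^*_{k,h}\|_{\rm S}\le\beta^*_k(h),\qquad
\barE\big\|\TIPUP_k-\barE[\TIPUP_k]\big\|_{\rm S}\le\sqrt{h_0}\,\beta_k^*(h_0),\label{i1}\\
\barE\|\widehat P_k^*-P_k\|_{\rm S}\le\frac{2}{(\lambda_k^*)^{2}}\bigg\{\frac{(2+1/16)\sigma(8Td_k)^{1/2}}{T-h_0}\|\Theta^*_{k,0}\|_{\rm S}^{1/2}+\frac{\sigma^2\sqrt{8d}}{\sqrt{T-h_0}}\bigg\}.\label{i2}
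\end{gather}
\end{theorem}

\noindent
Both theorems are proved in Appendix A.

\medskip\noindent
{\bf A comparison of the two proofs:} The Sudakov--Fernique inequality requires a Gaussian process, while the error is quadratic in the noise. This is why CYZ separate the terms, split the sample to create independent factors, and prove one product bound for matrices and another for tensors. Lemma~\ref{lem} accepts coefficients that depend on the noise, so these steps disappear, and one estimate replaces the six estimates of individual terms. Nor do we project the TOPUP cross terms onto the loading spaces. The factor $\sqrt{r/r_k}$ in CYZ comes from the dimension count after that projection. Their restriction $h_0\le T/4$ is not needed.

\medskip\noindent
{\bf Remark: Several lags:} CYZ pass from one lag to $h_0$ lags by Cauchy--Schwarz. That step calls for second moments of the single-lag errors, whereas their single-lag bounds concern first moments. First moments alone do not give the factor $\sqrt{h_0}$. For example, if $\Omega_1,\ldots,\Omega_{h_0}$ are equally likely events that partition the sample space, each $h_01_{\Omega_h}$ has mean one, but the row that they form has norm $h_0$. The issue does not arise here, because we apply the lemma to all lags together.

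\section*{Appendix A: Proof of the theorems}

We state a bound common to both estimators, deduce Theorems~\ref{th2} and \ref{th1} from it, and then prove it. Condition on the factors, write $\E$ for $\barE$, and divide the data by $\sigma$, so that $\sigma=1$. Put $p=d_k$ and $q=d_{-k}$. Let $X_t=M_t+E_t\in\R^{p\times q}$ be the mode-$k$ unfolding of the model.

For $X\in\R^{p\times q}$, define a number $m$ and an $m\times(d/m)$ reshaping $\widetilde X$ by
\[
\text{TIPUP: } m=p,\ \ \widetilde X=X;\qquad\qquad \text{TOPUP: } m=d,\ \ \widetilde X=\vec(X).
\]
Let $L(X)=\widetilde X^\top\odot I_{m/p}$. Then $YL(X)$ equals $YX^\top$ in the first case and $\mat_1(Y\otimes X)$ in the second. In both cases the error at lag $h$ is $D_h/(T-h)$, where
\begin{equation}\label{mart}
D_h=\sum_{t=h+1}^T\{X_{t-h}L(X_t)-M_{t-h}L(M_t)\}
=\sum_{t=1}^T\{M_{t-h}L(E_t)+E_tL(X_{t+h})\}.
\end{equation}
Matrices with a time index outside $\{1,\ldots,T\}$ are taken to be zero. Since $E_t$ is centered and independent of $X_{t+h}$, we have $\E D_h=0$. This is the first assertion of each theorem. Put
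\[
a^2=\Big\|\sum_{t=1}^TM_tM_t^\top\Big\|_{\rm S},\qquad
b^2=\Big\|\sum_{t=1}^T\widetilde M_t\widetilde M_t^\top\Big\|_{\rm S},\qquad
f^2=\sum_{t=1}^T\|M_t\|_{\rm F}^2,\qquad \rho=\sqrt{m/p}.
\]
Thus $a^2=T\|\Theta^*_{k,0}\|_{\rm S}$, and both matrix sums have trace $f^2$.

\begin{prop}\label{prop}
Suppose Condition A$'$ holds with $\sigma=1$. Let $H\subseteq\{1,\ldots,T-1\}$ be nonempty, let $n=T-\max H$, and form $D$ by placing the blocks $D_h/(T-h)$, $h\in H$, side by side. Then
\begin{equation}\label{master}
\E\|D\|_{\rm S}\le\frac{\sqrt{|H|}}{n}\Big\{\sqrt2\big(\sqrt p\,(a+b)+\sqrt m\,a+\rho f\big)+(\rho^{-1}+\rho)\sqrt{2nd}+2\sqrt{pm}\Big\}.
\end{equation}
\end{prop}

To pass to projections we use a standard perturbation bound \citep[cf.][]{Wedin72}, with the following proof. Take $H=\{1,\ldots,h_0\}$. For either method, let $\Psi$ be the noiseless matrix, $\tau$ its $r_k$-th singular value, and $\widehat P$ the estimator computed from $\Psi+D$. We may assume $\tau>0$. As $P_k\Psi=\Psi$, the matrix $\Psi$ has rank $r_k$, and $P_k=\Psi\Psi^+$, where the pseudoinverse $\Psi^+$ has norm $1/\tau$. Hence $\|(I-\widehat P)(\Psi+D)\|_{\rm S}$, which is the $(r_k+1)$-th singular value of $\Psi+D$, is at most $\|D\|_{\rm S}$. The two projections have equal rank, so
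\begin{equation}\label{pert}
\|\widehat P-P_k\|_{\rm S}=\|(I-\widehat P)P_k\|_{\rm S}\le\|(I-\widehat P)\Psi\|_{\rm S}/\tau\le2\|D\|_{\rm S}/\tau.
\end{equation}

\medskip\noindent
{\bf Proof of Theorem~\ref{th2}.}
Here $m=p$, $\rho=1$, $b=a$ and $f\le\sqrt p\,a$. The braces in \eqref{master} are at most
\[
2\sqrt{8p}\,a+\sqrt{8nd}+2p.
\]
The choices $H=\{h\}$ and $H=\{1,\ldots,h_0\}$ give \eqref{i1}. For \eqref{i2}, let $n=T-h_0$ and absorb the last term as CYZ do. If $a\ge4\sqrt{8p}$, then $2p\le\sqrt{8p}\,a/16$, and \eqref{i2} follows from \eqref{pert}. Suppose instead that $a<4\sqrt{8p}$. By Cauchy--Schwarz, $(\lambda_k^*)^2\le\max_{1\le h\le h_0}\|\Theta^*_{k,h}\|_{\rm S}\le a^2/n$. The right side of \eqref{i2} is then at least $4\sqrt{8p}/a>1$, and the left side is at most one. \hfill$\square$

\medskip\noindent
{\bf Proof of Theorem~\ref{th1}.}
Here $m=d$, $\rho=\sqrt q$ and $b^2=T\|\Theta_{k,0}\|_{\rm op}$. The vectors $\vec(M_t)$ lie in a space of dimension $r$, so $f\le\sqrt r\,b$. The braces in \eqref{master} are at most
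\[
\sqrt2\big\{(\sqrt p+\sqrt d)\,a+(\sqrt p+\sqrt{qr})\,b\big\}+(1+q)\sqrt{2np}+2\sqrt{pd}.
\]
The first term is $(T-h_0)\Delta_k$, with $1$ in place of $\sqrt{r/r_k}$. The same two choices of $H$ give \eqref{o1} and \eqref{o2}, and \eqref{pert} gives \eqref{o3}. \hfill$\square$

\medskip
Proposition~\ref{prop} rests on the following lemma. Let $\gamma=2/\sqrt3$.

\begin{lemma}\label{lem}
Let $Z$ be a random $p\times\ell$ matrix, and let $w,s\ge0$ be square integrable random variables. Suppose that for each unit vector $x\in\R^p$ there is a random matrix $C$, which may depend on $x$, such that $\|C\|_{\rm S}\le w$, $\|C\|_{\rm F}\le s$ and
\begin{equation}\label{hyp}
\E\exp\big(x^\top Zy-\|Cy\|_2^2/2\big)\le1\qquad\text{for all }y\in\R^\ell.
\end{equation}
Then
\[
\E\|Z\|_{\rm S}\le\sqrt{2p}\,\|w\|_{L^2}+\gamma\|s\|_{L^2}.
\]
If $w$ is constant, the same bound holds for $(\E\|Z\|_{\rm S}^2)^{1/2}$.
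\end{lemma}

\noindent
{\bf Proof.}
Fix $c>0$ and put $W=C^\top C$. The average of the exponential in \eqref{hyp} over $y\sim N(0,I_\ell/c)$ is
\[
\det(I+W/c)^{-1/2}\exp\big\{x^\top Z(cI+W)^{-1}Z^\top x/2\big\}.
\]
Since $\det(I+W/c)\le e^{\mathrm{tr}(W)/c}\le e^{s^2/c}$ and $\|W\|_{\rm S}\le w^2$, Tonelli's theorem gives
\begin{equation}\label{mix}
\E\exp\bigg\{\frac{\|Z^\top x\|_2^2}{2(c+w^2)}-\frac{s^2}{2c}\bigg\}\le1\qquad\text{for each unit vector }x.
\end{equation}

Next let $x$ be uniform on the unit sphere. For every unit vector $u$ and every $\alpha\ge0$, we claim that
\begin{equation}\label{sphere}
\E_x\exp\{\alpha(u^\top x)^2\}\ge2^{-p}e^{3\alpha/4}.
\end{equation}
Represent $x$ as the direction of an $N(0,4I_p)$ vector, and change variables to $z=g+\sqrt{3p}\,u$ with $g\sim N(0,I_p)$. The left side becomes
\[
2^{-p}\,\E\exp\bigg\{\alpha\frac{(u^\top z)^2}{\|z\|_2^2}-\frac{\|z\|_2^2}{8}+\frac{\|g\|_2^2}{2}\bigg\}.
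\]
The last two terms cancel in expectation, because $\E\|z\|_2^2=4p$. By Cauchy--Schwarz, the ratio in the first term has mean at least $(\E u^\top z)^2/\E\|z\|_2^2=3/4$. Jensen's inequality proves \eqref{sphere}.

Average \eqref{mix} over $x$. For each realization of $Z$, apply \eqref{sphere} with $u$ a leading left singular vector, for which $\|Z^\top x\|_2^2\ge\|Z\|_{\rm S}^2(u^\top x)^2$. This gives
\[
\E\exp\bigg\{\frac{3\|Z\|_{\rm S}^2}{8(c+w^2)}-\frac{s^2}{2c}\bigg\}\le2^p.
\]
By Jensen's inequality and $(8/3)\log2<2$,
\begin{equation}\label{ratio}
\E\frac{\|Z\|_{\rm S}^2}{c+w^2}\le2p+\frac{\gamma^2\E s^2}{c}.
\end{equation}
Cauchy--Schwarz now yields $(\E\|Z\|_{\rm S})^2\le(c+\E w^2)(2p+\gamma^2\E s^2/c)$. If $w$ is constant, \eqref{ratio} bounds $\E\|Z\|_{\rm S}^2$ by the same product. Its infimum over $c>0$ is $(\sqrt{2p}\,\|w\|_{L^2}+\gamma\|s\|_{L^2})^2$. \hfill$\square$

\medskip\noindent
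{\bf Proof of Proposition~\ref{prop}.}
We first apply the lemma to the noise matrix $G_h=(\widetilde E_{h+1},\ldots,\widetilde E_T)$, which has $m$ rows and $(T-h)d/m$ columns. By independence and \eqref{subG}, it satisfies \eqref{hyp} with $C=I$, so we may take $w=1$ and $s^2=(T-h)d/m$. Also, its entries have second moments at most one. Thus
\begin{equation}\label{noise}
(\E\|G_h\|_{\rm S}^2)^{1/2}\le\sqrt{2m}+\gamma\sqrt{(T-h)d/m},\qquad \E\|G_h\|_{\rm F}^2\le(T-h)d.
\end{equation}

Now fix a unit vector $x\in\R^p$, and stack $\vec(E_1),\ldots,\vec(E_T)$ in a vector $e$. With $z_t=M_{t-h}^\top x$, equation \eqref{mart} reads $x^\top D_h=e^\top(Q_h+R_h)$, where $Q_h$ and $R_h$ have $t$-th row blocks
\[
Q_{h,t}=\begin{cases}z_t\odot I_p&\text{(TIPUP)},\\ I_d\odot z_t^\top&\text{(TOPUP)},\end{cases}
\qquad\qquad R_{h,t}=L(X_{t+h})\odot x.
\]
In both cases $\|Q_{h,t}\|_{\rm S}=\|z_t\|_2$ and $\|Q_{h,t}\|_{\rm F}=\sqrt m\,\|z_t\|_2$. As $\sum_t\|z_t\|_2^2\le a^2$, we get $\|Q_h\|_{\rm S}\le a$ and $\|Q_h\|_{\rm F}\le\sqrt m\,a$. Further,
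\[
R_h^\top R_h=(Y_hY_h^\top)\odot I_{m/p},\qquad Y_h=(\widetilde M_{h+1},\ldots,\widetilde M_T)+G_h,
\]
so $\|R_h\|_{\rm S}=\|Y_h\|_{\rm S}$ and $\|R_h\|_{\rm F}=\rho\|Y_h\|_{\rm F}$. The triangle inequality gives bounds free of $x$:
\[
\|Q_h+R_h\|_{\rm S}\le w_h:=a+b+\|G_h\|_{\rm S},\qquad
\|Q_h+R_h\|_{\rm F}\le s_h:=\sqrt m\,a+\rho f+\rho\|G_h\|_{\rm F}.
\]

Form $C$ by placing the blocks $(Q_h+R_h)/(T-h)$, $h\in H$, side by side. Then $x^\top D=e^\top C$, and
\[
\|C\|_{\rm S}^2\le w^2:=\sum_{h\in H}\frac{w_h^2}{(T-h)^2},\qquad
\|C\|_{\rm F}^2\le s^2:=\sum_{h\in H}\frac{s_h^2}{(T-h)^2}.
\]
All lags are positive, so the $t$-th row block $C_t$ of $C$ depends only on $E_{t+1},\ldots,E_T$. Integrating out $E_1,E_2,\ldots,E_T$ in this order, with \eqref{subG} at each step, we obtain
\[
\E\exp\big(x^\top Dy-\|Cy\|_2^2/2\big)=\E\prod_{t=1}^T\exp\big(\vec(E_t)^\top C_ty-\|C_ty\|_2^2/2\big)\le1.
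\]
Hence the lemma applies to $D$. By \eqref{noise}, Minkowski's inequality and $T-h\ge n$,
\[
\|w\|_{L^2}\le\frac{\sqrt{|H|}}{n}\Big(a+b+\sqrt{2m}+\gamma\sqrt{nd/m}\Big),\qquad
\|s\|_{L^2}\le\frac{\sqrt{|H|}}{n}\Big(\sqrt m\,a+\rho f+\rho\sqrt{nd}\Big).
\]
Therefore
\[
\E\|D\|_{\rm S}\le\frac{\sqrt{|H|}}{n}\Big\{\sqrt{2p}\,(a+b)+\gamma(\sqrt m\,a+\rho f)+\gamma\big(\sqrt2\,\rho^{-1}+\rho\big)\sqrt{nd}+2\sqrt{pm}\Big\}.
\]
Finally, $\gamma\le\sqrt2$ and $\gamma(\sqrt2+\rho^2)\le\sqrt2\,(1+\rho^2)$. The second inequality holds at $\rho=1$ because $(1+\sqrt2)^2<6$, and then for all $\rho\ge1$ by the first. This proves \eqref{master}. \hfill$\square$

\end{document}
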